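\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\fin}{\hfill$\square$}
\begin{document}

\noindent DIMENSION-FREE ESTIMATION OF ADDITIVE REGRESSION COMPONENTS FOR DIFFUSIONS AND ROUGH GAUSSIAN PROCESSES

\vskip 5mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

We study additive regression when the response is an unknown square integrable function of the current value of $d$ stationary covariates and of an independent mixing noise. The covariates form an elliptic diffusion, or a Gaussian process with separable covariance and Hurst index $H<1/2$. Their density satisfies a Poincar\'e inequality, a one-sided Hessian bound and marginal lower bounds, uniformly in $d$. From a path of length $T$, we estimate the $d$ centered components on compact intervals with a \emph{total} quadratic error of order $1/T$. The constant involves the variance of the response and the Sobolev norm of the regression function, but not $d$, and no sparsity is assumed. A factor $d$ becomes unavoidable if $H>1/2$, if the response may depend on past covariates, or if pairwise interactions are allowed. For Langevin diffusions sampled at $n\geq T^2$ times, under further regularity conditions, the minimax rate is $\min(1,1/T+d/n)$.

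\section{Introduction and motivations}

Stone \cite{Stone} showed that an additive regression function of $d$ covariates can be estimated at the univariate rate. What remains of the curse of dimensionality is a factor $d$. With $n$ independent observations and components of smoothness $k$, the optimal quadratic error is of order $d\,n^{-2k/(2k+1)}$ (see \cite{RWY}, and \cite{FGL} for unknown dependent designs). Even a linear function of bounded variance cannot be estimated consistently when $d\geq n$, unless a further structure such as sparsity is assumed.

Continuous time offers a second remedy, since irregular paths may give the superoptimal rate $1/T$ (see \cite{CL}, \cite{Bosq} and \cite{BD}). This rate rests on the existence of a local time. An elliptic diffusion has none when $d\geq2$, and the rates for its stationary density deteriorate with $d$ (see \cite{DR}). Because the conditions for the superoptimal rate are so restrictive, Debbarh and Maillot \cite{DM,DM2} turned to additive models. For fixed $d$, they obtained the rate $T^{-2k/(2k+1)}$ by marginal integration, under smoothness and mixing conditions which depend on $d$.

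We show that the two remedies together can remove the dimension from the constant as well as from the rate. Under the conditions below, the sum of the errors on the $d$ components is at most $C/T$, however large $d$ is compared with $T$.

\vskip5pt
Let $(\X_t,Y_t)$, $t\in\R$, be a measurable stationary process with values in $\R^d\times\R$, observed on $[0,T]$ with $T\geq1$. For a given measurable function $\psi$, suppose that
\begin{equation}\label{model}
m_\psi(\x)=E\big(\psi(Y_t)\mid \X_t=\x\big)=\mu+\sum_{l=1}^d m_l(x_l).
\end{equation}
We estimate each component on a compact interval, which we take to be $[0,1]$. The targets are those of marginal integration with uniform weights (see \cite{LN}), and the loss is the total squared error:
$$\eta_l=m_l-\int_0^1m_l(x)dx,\qquad
\mathcal L(\widehat\eta)=\sum_{l=1}^d\int_0^1\big(\widehat\eta_l(x)-\eta_l(x)\big)^2dx .$$
For centered $\widehat\eta_l$, this is the squared $L^2([0,1]^d)$ distance between $\sum_l\widehat\eta_l$ and $m_\psi$, modulo constants. We do not estimate the constant.

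Denote by $f$ and $f_l$ the densities of $\X_t$ and $X_{t,l}$. On $[0,1]$, set
$$e_0=1,\qquad e_k(x)=\sqrt2\cos(\pi kx),\qquad \phi_k(x)=-\frac{\sqrt2\sin(\pi kx)}{\pi k},\qquad k\geq1,$$
and extend these functions by zero. Then $\phi_k$ is Lipschitz, $\phi_k'=-e_k$ and $\sum_k\phi_k^2\leq1$. Write $\Delta_uU_t=U_{t+u}-U_t$. Our basic statistics are the limits in probability
\begin{equation}\label{stat}
D_{l,k}=\lim_{u\downarrow0}\frac1T\int_0^{T-u}\phi_k(X_{t,l})\,\big(A_{t,u}^{-1}\Delta_u\X_t\big)_l\;\Delta_u\psi(Y_t)\,dt,
\end{equation}
where $A_{t,u}$ is an observable covariance matrix of the increments, specified below. Set
\begin{equation}\label{series}
\widehat R_l=\sum_{k\geq1}D_{l,k}e_k,\qquad
\widetilde f_l=\sum_{k\geq0}\Big(\frac1T\int_0^Te_k(X_{t,l})dt\Big)e_k .
\end{equation}
The function $\widehat R_l$ estimates a primitive of $m_l'f_l$, and $\widetilde f_l$ is the local time estimator of $f_l$. Fix $\kappa\geq1$. Let $\widehat f_l$ be the projection of $\widetilde f_l$, in $L^2[0,1]$, on the closed convex set of $\kappa$-Lipschitz functions bounded below by $1/\kappa$. For $R\in L^2[0,1]$ and $v$ Lipschitz, define
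$$B(R,v)(x)=R(x)v(x)-\int_0^xR(y)v'(y)dy-c,$$
where $c$ makes the integral over $[0,1]$ vanish. This is the centered primitive of $vR'$. The estimator, and its version for known marginal densities, are
\begin{equation}\label{estim}
\widehat\eta_l=B\big(\widehat R_l,1/\widehat f_l\big),\qquad
\widehat{\widehat\eta}_l=B\big(\widehat R_l,1/f_l\big).
\end{equation}
They involve no bandwidth and no multivariate density estimate.

\vskip5pt
We now list the assumptions. The first two concern the response.

\vskip5pt\noindent
(C.1)~~$\psi(Y_t)=G(\X_t,\xi_t)$, where $G$ is an unknown measurable function and $\xi$ is an unobserved measurable stationary process, independent of the process $\X$. Moreover, $\sigma^2:=\Var\,\psi(Y_0)<\infty$.

\vskip5pt\noindent
(C.2)~~The $m_l$ are absolutely continuous on $[0,1]$, and $\beta^2:=\sum_l\int_0^1m_l'(x)^2dx<\infty$.

\vskip5pt\noindent
The state space of $\xi$ is arbitrary, and $\nu$ denotes the law of $\xi_0$. The function $G$ need not be additive or continuous. The representation in (C.1) does not restrict the law of $(\X_0,Y_0)$. It says that the response depends on the path of $\X$ through its current value only. The density of the covariates satisfies the following conditions.

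\vskip5pt\noindent
(F.1)~~$f=e^{-V}$, where $V$ is of class $C^2$ on $\R^d$ and $\nabla^2V\preceq\kappa\Id$.

\vskip5pt\noindent
(F.2)~~$\Var\,\Phi(\X_0)\leq\kappa\,E|\nabla\Phi(\X_0)|^2$ for all $\Phi\in C_c^\infty(\R^d)$.

\vskip5pt\noindent
(F.3)~~$f_l\geq1/\kappa$ on $[0,1]$, for $l=1,\dots,d$.

\vskip5pt\noindent
For instance, they hold with $\kappa$ independent of $d$ when $0\prec c_1\Id\preceq\nabla^2V\preceq c_2\Id$ and the means $EX_{0,l}$ are bounded. The dynamics of $\X$ are unknown, and of one of two types.

\vskip5pt\noindent
(D.1)~~$d\X_t=b(\X_t)dt+\sqrt2\,\varsigma(\X_t)d\mathbf W_t$, where $\mathbf W$ is a Brownian motion and $a:=\varsigma\varsigma^\top\succeq\Id/\kappa$. The coefficients are smooth, their derivatives of each order are bounded, and $\varsigma$ is bounded. Here $A_{t,u}=2u\,a(\X_t)$, which is known from the quadratic variation of the path.

\vskip5pt\noindent
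(D.2)~~$\X$ is a continuous Gaussian process with $\Cov(\X_t,\X_0)=r(t)\Sigma$. The correlation function $r$ is integrable, and its spectral density satisfies $S(\lambda)\asymp|\lambda|^{-1-2H}$ at infinity, with $0<H<1/2$. Here $A_{t,u}=T^{-1}\int_0^{T-u}\Delta_u\X_s\Delta_u\X_s^\top ds$.

\vskip5pt\noindent
Finally, let $\rho(t)$ be the maximal correlation between $\sigma(\xi_s,s\leq0)$ and $\sigma(\xi_s,s\geq t)$.

\vskip5pt\noindent
(A.1)~~$\int_0^\infty\rho(t)dt\leq\kappa$.

\vskip5pt\noindent
In Theorems \ref{th1}--\ref{th3}, \emph{the constant $C$ depends only on $\kappa$, and also on $r$ under} (D.2). It depends neither on $d$ nor on the bounds for $\varsigma$ and for the derivatives of the coefficients.

\begin{theorem}\label{th1}
Assume (C.1), (F.1)--(F.3), (A.1), and (D.1) or (D.2). Then the limits (\ref{stat}) exist, and the series (\ref{series}) converge almost surely in $L^2[0,1]$. For all $d\geq1$ and $T\geq1$,
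$$E\,\mathcal L(\widehat{\widehat\eta})\leq C\,\frac{\sigma^2}{T}.$$
If (C.2) also holds, then
$$E\,\mathcal L(\widehat\eta)\leq C\,\frac{\sigma^2+\beta^2}{T}.$$
\end{theorem}

\begin{theorem}\label{th2}
Assume (C.1), (F.1)--(F.3), (A.1), and (D.1) or (D.2). Suppose that $G$ is weakly differentiable in $\x$, with $\gamma^2:=E|\nabla_\x G(\X_0,\xi_0)|^2<\infty$. Then
$$\sum_{l=1}^dE\sup_{x\in[0,1]}|\widehat\eta_l(x)-\eta_l(x)|^2\leq C\,\frac{\gamma^2}{T}.$$
\end{theorem}

These bounds are relative to the total size of the response. They give consistency, for example, with $d\gg T$ components of size $d^{-1/2}$ each and a noise of variance one.

Suppose next that $a=\Id$ and that the process is only observed at the times $iu$, $0\leq i\leq n$, with $u=T/n$. We replace the time averages in (\ref{stat}) and (\ref{series}) by averages over $0\leq i<n$, take no limit in $u$, and keep the terms $k\leq T$ in $\widetilde f_l$. Up to its centering, the estimator becomes
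$$\widehat\eta_l^{\,(n)}(x)=\frac1{2T}\sum_{i=0}^{n-1}\frac{\mathbf 1\{0\leq X_{iu,l}\leq x\}}{\widehat f_l(X_{iu,l})}\,\Delta_uX_{iu,l}\;\Delta_u\psi(Y_{iu}).$$

\begin{theorem}\label{th3}
Assume (C.1), (F.1)--(F.3), (A.1), and (D.1) with $\varsigma=\Id$, $b=-\nabla V$ and $\nabla^2V\succeq-\kappa\Id$. Let the $m_l$ be of class $C^2$ on $\R$, and suppose that
$$M^2=\sigma^2+\sum_{l=1}^dE\big[m_l'(X_{0,l})^2+m_l''(X_{0,l})^2\big],\qquad \omega=\big(E|\Delta_u\psi(Y_0)|^4\big)^{1/2}$$
are finite. If $n\geq T^2$, then
$$E\,\mathcal L(\widehat\eta^{\,(n)})\leq C\Big\{M^2\Big(\frac1T+\frac dn\Big)+\frac{d\,\omega}{T}\Big\}.$$
\end{theorem}

The last theorem gives lower bounds, with $\psi(y)=y$. For a family of models indexed by a vector $\theta$, let $\mathcal R=\inf_{\widehat\theta}\sup_{|\theta|\leq1}E|\widehat\theta-\theta|^2$. By a standard Ornstein--Uhlenbeck (OU) process, we mean a centered Gaussian process whose coordinates are independent, with covariance $e^{-|t|}$.

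\begin{theorem}\label{th4}
The following bounds hold with a constant $c>0$, which depends on $(\kappa,H)$ in (b) and is universal otherwise. In each case, $\xi$ is independent of $\X$ and $\int_0^\infty\rho\leq1$.

\vskip3pt\noindent
(a) Let $\X$ be any stationary process, and $Y_t=(\theta+\xi_t)\sin X_{t,1}$ with $\xi$ a standard OU process. Then $\mathcal R\geq c/T$.

\vskip3pt\noindent
(b) Let $\X$ be any continuous centered stationary process with $\Cov(\X_0)\preceq\kappa\Id$ and $E(X_{t,l}-X_{0,l})^2\leq\kappa|t|^{2H}$ for all $t$ and $l$, where $1/2<H\leq1$. There is a centered Gaussian process $\xi$ of variance one such that, for $Y_t=\theta\cdot\X_t+\xi_t$, we have $\mathcal R\geq c\min(1,d/T)$.

\vskip3pt\noindent
(c) Let $\X$ be a standard OU process. There is a centered Gaussian process $\xi$ of variance one such that, for $Y_t=\theta\cdot\int_0^1\X_{t-s}ds+\xi_t$, we have $\mathcal R\geq c\min(1,d/T)$. Here $m_\psi(\x)=(1-e^{-1})\,\theta\cdot\x$.

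\vskip3pt\noindent
(d) Let $\X$ be a standard OU process and $d\geq2$. There is a family of models satisfying (C.1), with $\sigma^2\leq8$ and $m_\psi(\x)=\sum_{l<l'}\theta_{ll'}x_lx_{l'}$, for which $\mathcal R\geq c\min(1,d/T)$.

\vskip3pt\noindent
(e) Let $\X$ and $\xi$ be standard OU processes, and $Y_t=\theta\cdot\X_t+\xi_t$. If $(\X,Y)$ is observed at $n+1$ fixed times, $n\geq1$, then $\mathcal R\geq c\min(1,d/n)$.
\end{theorem}

In (a), (b), (c) and (e), projecting $\widehat\eta$ on the parametric family gives an estimator with $|\widehat\theta-\theta|^2\leq C\mathcal L(\widehat\eta)$. These bounds therefore apply to our loss, and the rate of Theorems \ref{th1} and \ref{th2} is optimal. For independent Gaussian coordinates with spectral density proportional to $(1+\lambda^2)^{-H-1/2}$, $0<H<1$, a dimension-free rate is possible if and only if $H\leq1/2$. By (c) and (d), neither (C.1) nor additivity can be dropped. Finally, take $\kappa\geq5$, so that the standard OU process is admissible, and consider the models of Theorem \ref{th3} with $M\leq1$ and $\omega\leq u$. Rescaling $Y$ in (a) and (e) shows that their minimax risk is of order $\min(1,1/T+d/n)$.

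Condition (C.1) is not required in \cite{DM}, so our theorems do not contain the results of that paper. Regression on increments is classical for semimartingales (see \cite{MZ} and \cite{AKX}, and \cite{Kim} for high dimension under sparsity). Integrating averaged local slopes is the idea behind the accumulated local effects of \cite{AZ}. The existence of quadratic covariations for nonsmooth functions, by time reversal, comes from \cite{LZ}, \cite{FPS} and \cite{FP}, and the regularization in (\ref{stat}) is that of \cite{RV}. Lemma \ref{lem2} below is an inequality of Kipnis--Varadhan type \cite{KV}. The dimension is removed by inequality (\ref{key}). It is a weighted converse of the $H^{-1}$ inequality of Barthe and Klartag \cite[Proposition 10]{BK}, and it rests, like theirs, on Bochner's formula.

\section{Proofs}

We begin with two lemmas. Theorem \ref{th1} is then proved for known marginal densities, and afterwards for estimated ones. Our estimators use only the increments of $\psi(Y)$, so we assume $E\psi(Y_0)=0$ in the proofs of the upper bounds. We write $m=m_\psi=\int G(\cdot,z)\nu(dz)$.

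Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(f)$, and $\|\cdot\|_2$ to $L^2[0,1]$. Let $(\epsilon_l)$ be the canonical basis of $\R^d$. Denote by $\mathbb D$ the space of functions of $L^2(f)$ whose weak gradient is in $L^2(f)$, and set
$$\|\Phi\|_+^2=\|\Phi\|^2+\|\nabla\Phi\|^2,\qquad
\|F\|_-=\sup\{\langle F,\Phi\rangle:\ \|\Phi\|_+\leq1\}.$$
By truncation and mollification, $C_c^\infty$ is dense in $\mathbb D$. For $F\in L^2(f)$, let $\overline F=\langle F,1\rangle$. Then $|\overline F|\leq\|F\|_-$ and, by (F.2),
\begin{equation}\label{N}
N(F):=\sup\{\langle F-\overline F,\Phi\rangle:\ \Phi\in\mathbb D,\ \|\nabla\Phi\|\leq1\}\leq\sqrt{1+\kappa}\,\|F\|_- .
\end{equation}
Recall also that (F.2) implies that $f$ has moments of all orders (see \cite[Section 4.4]{BGL}).

\begin{lemma}\label{lem1}
Under (F.1), each $f_l$ is $\kappa$-Lipschitz and $\|\partial_lV\|^2\leq\kappa$. Let $(v_k)$ be an orthonormal sequence of bounded functions of $L^2[0,1]$, extended by zero. For all $F\in L^2(f)$ and $g\in\mathbb D$,
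\begin{eqnarray}
\sum_k\|v_k(x_l)F\|_-^2&\leq&C\|F\|^2,\qquad l=1,\dots,d,\label{onedim}\\
\sum_{l=1}^d\sum_{k\geq1}\|\phi_k(x_l)\,\partial_lg\|_-^2&\leq&C\|g\|^2.\label{key}
\end{eqnarray}
\end{lemma}
{\it Proof:}~~We have $\partial_l^2f=((\partial_lV)^2-\partial_l^2V)f\geq-\kappa f$. Integrating out the other variables gives $f_l''+\kappa f_l\geq0$ in the sense of distributions. Hence $f_l'(x)+\kappa\int_{-\infty}^xf_l$ is nondecreasing. So $f_l'$ has limits at $\pm\infty$, which vanish because $f_l$ is integrable. The monotone function thus takes its values in $[0,\kappa]$, and $|f_l'|\leq\kappa$.

For a compactly supported Lipschitz vector field $\w$, set $\delta\w=\w\cdot\nabla V-\mathrm{div}\,\w$, so that $\langle\nabla g,\w\rangle=\langle g,\delta\w\rangle$. If $\w$ is smooth, then $\partial_j\delta\w=\delta(\partial_j\w)+(\nabla^2V\,\w)_j$, and two integrations by parts give
\begin{equation}\label{bochner}
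\|\delta\w\|^2=\sum_{i,j}\langle\partial_iw_j,\partial_jw_i\rangle+\langle\w,\nabla^2V\,\w\rangle\leq\kappa\sum_l\|w_l\|_+^2 .
\end{equation}
By density, it follows that
\begin{equation}\label{dual}
\langle\nabla g,\w\rangle^2\leq\kappa\|g\|^2\sum_l\|w_l\|_+^2,\qquad g\in\mathbb D,\ \w\in\mathbb D^d .
\end{equation}
Taking $\w=\chi\epsilon_l$ in (\ref{bochner}), with cutoff functions $\chi$ tending to one, gives $\|\partial_lV\|^2\leq\kappa$ by Fatou's lemma.

\vskip5pt\noindent\emph{Proof of (\ref{onedim}).} For $\Phi\in C_c^\infty$, we have $\partial_l(\Phi^2f)=\Phi\,\big(\partial_l\Phi-\delta(\Phi\epsilon_l)\big)f$. By (\ref{bochner}), for every $y\in\R$,
$$\int_{\{x_l=y\}}\Phi^2f\,d\x_{-l}\leq\int_{\R^d}|\partial_l(\Phi^2f)|\,d\x\leq2\sqrt\kappa\,\|\Phi\|_+^2 .$$
Given finitely many $\Phi_k\in C_c^\infty$, apply this to $\Phi=\sum_kv_k(y)\Phi_k$ and integrate over $y\in[0,1]$. By orthonormality,
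\begin{equation}\label{trace}
\Big\|\sum_kv_k(x_l)\Phi_k\Big\|^2\leq2\sqrt\kappa\sum_k\|\Phi_k\|_+^2 .
\end{equation}
Thus $\sum_k\langle v_k(x_l)F,\Phi_k\rangle\leq C\|F\|(\sum_k\|\Phi_k\|_+^2)^{1/2}$, which is (\ref{onedim}) by duality.

\vskip5pt\noindent\emph{Proof of (\ref{key}).} Given finitely many $\Phi_{l,k}\in C_c^\infty$, set $w_l=\sum_k\phi_k(x_l)\Phi_{l,k}$. Then
$$\nabla w_l=\sum_k\phi_k(x_l)\nabla\Phi_{l,k}-\epsilon_l\sum_ke_k(x_l)\Phi_{l,k}.$$
Since $\sum_k\phi_k^2\leq1$, the Cauchy--Schwarz inequality and (\ref{trace}) yield $\|w_l\|_+^2\leq C\sum_k\|\Phi_{l,k}\|_+^2$. By (\ref{dual}),
$$\sum_{l,k}\langle\phi_k(x_l)\partial_lg,\Phi_{l,k}\rangle=\langle\nabla g,\w\rangle\leq C\|g\|\Big(\sum_{l,k}\|\Phi_{l,k}\|_+^2\Big)^{1/2},$$
and (\ref{key}) follows by duality.\fin

\vskip5pt
Under (D.1), denote by $P_t$ the transition semigroup on $L^2(f)$ and by $L$ its generator. The space $C_b^2$ lies in the domain of $L$, by It\^o's formula. It is dense and invariant under $P_t$, so it is a core. By truncation, $C_c^\infty$ is a core as well.

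\begin{lemma}\label{lem2}
Assume (C.1), (F.1)--(F.2), (A.1), and (D.1) or (D.2). For every $F\in L^2(f\otimes\nu)$,
$$\Var\Big(\frac1T\int_0^TF(\X_t,\xi_t)dt\Big)\leq\frac CT\int\|F(\cdot,z)\|_-^2\,\nu(dz).$$
\end{lemma}
{\it Proof:}~~Let $\overline F(z)=\langle F(\cdot,z),1\rangle$. The conditional mean given $\xi$ is $T^{-1}\int_0^T\overline F(\xi_t)dt$. By (A.1), its variance is at most $2\kappa T^{-1}\int\overline F^2d\nu$. For the conditional variance, in view of (\ref{N}), it suffices to prove that
\begin{equation}\label{kv}
E\Big(\int_0^TF_t(\X_t)dt\Big)^2\leq C\int_0^TN(F_t)^2dt
\end{equation}
for every deterministic family $(F_t)\in L^2([0,T];L^2(f))$ of centered functions. Both sides are continuous on this space, so we may assume that $t\mapsto F_t$ is of class $C^1$.

Assume (D.1). For $U\in C_c^\infty$, the identity $\int L(U^2)f=0$ gives $\langle-LU,U\rangle=\langle a\nabla U,\nabla U\rangle$. Hence
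\begin{equation}\label{form}
\langle F_t,U\rangle^2\leq\kappa N(F_t)^2\langle-LU,U\rangle,
\end{equation}
and this extends to the domain of $L$. The function $U_s=\int_s^TP_{t-s}F_t\,dt$ solves $-\partial_sU_s-LU_s=F_s$, with $U_T=0$. The left side of (\ref{kv}) equals $2\Theta$, where
$$\Theta=\int_0^T\langle F_s,U_s\rangle ds=\frac12\|U_0\|^2+\int_0^T\langle-LU_s,U_s\rangle ds .$$
By (\ref{form}), $\Theta^2\leq\kappa\,\Theta\int_0^TN(F_s)^2ds$, which proves (\ref{kv}).

Assume (D.2). We have $1-r(t)\asymp|t|^{2H}$ near zero, and $|r|$ is bounded away from one outside every neighborhood of zero. As $r$ is integrable and $2H<1$,
\begin{equation}\label{rq}
\int_\R|r(t)|^qdt\leq C/q,\qquad q\geq1 .
\end{equation}
Let $F_t=\sum_{q\geq1}F_{t,q}$ be the Hermite expansion of $F_t$. By Mehler's formula, the left side of (\ref{kv}) is
$$\sum_q\int_0^T\!\!\int_0^Tr(t-s)^q\langle F_{t,q},F_{s,q}\rangle\,ds\,dt\leq C\int_0^T\sum_q\frac{\|F_{t,q}\|^2}q\,dt .$$
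For $\Phi=\sum_qF_{t,q}/q$, the last sum equals both $\langle F_t,\Phi\rangle$ and $\langle\Sigma\nabla\Phi,\nabla\Phi\rangle$. Since $\Sigma\succeq\Id/\kappa$ by (F.1), it is at most $\kappa N(F_t)^2$.\fin

\subsection{Proof of Theorem \ref{th1}}

For $g\in L^2(f)$, set
$$R_{l,k}(g)=\langle g,\,e_k(x_l)+\phi_k(x_l)\partial_lV\rangle=-\int g\,\partial_l\big(\phi_k(x_l)f\big)d\x .$$
If $g\in\mathbb D$, then $R_{l,k}(g)=\langle\phi_k(x_l)\partial_lg,1\rangle$. By (\ref{key}) and density,
\begin{equation}\label{Rbound}
\sum_{l,k}R_{l,k}(g)^2\leq C\|g\|^2,\qquad g\in L^2(f).
\end{equation}
Let $\mathcal E$ be the linear span of the functions $g(\x)\zeta(z)$, with $g\in C_c^\infty$ and $\zeta$ bounded and measurable. It is dense in $L^2(f\otimes\nu)$. For $G\in\mathcal E$, define
\begin{equation}\label{Ddef}
D_{l,k}(G)=\frac1T\int_0^T\phi_k(X_{t,l})\,\partial_lG(\X_t,\xi_t)\,dt .
\end{equation}
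Its mean is $R_{l,k}(\int G\,d\nu)$. Lemma \ref{lem2} and (\ref{key}) give
\begin{equation}\label{main}
\sum_{l,k}E\Big[D_{l,k}(G)-R_{l,k}\Big(\int G\,d\nu\Big)\Big]^2\leq\frac CT\,\|G\|^2_{L^2(f\otimes\nu)} .
\end{equation}
By (\ref{Rbound}) and (\ref{main}), each $D_{l,k}(\cdot)$ extends to a continuous linear map from $L^2(f\otimes\nu)$ to $L^2(P)$, and (\ref{main}) holds for the extension. We must show that the extension can be computed from the data.

\begin{lemma}\label{lem3}
For every $G\in L^2(f\otimes\nu)$, the limit (\ref{stat}) exists in probability and equals $D_{l,k}(G)$.
\end{lemma}
{\it Proof:}~~In this proof only, constants may depend on everything except $u$ and the functions $G$ and $\Gamma$ in (\ref{onesided}) and (\ref{Qbound}). We take $u$ small.

Under (D.1), let $s_u=2u$, and let $h:\R^d\to\R^d$ be smooth, compactly supported, and equal to the identity on a large open ball. Let $\Omega_h$ be the event that $\X$ stays in this ball during $[0,T]$. Under (D.2), let $s_u=2(1-r(u))\asymp u^{2H}$ and $a=\Sigma$, let $h$ be the identity, and let $\Omega_h$ be the whole space. In both cases, set $\mathbf Z_t=\Delta_uh(\X_t)/s_u$, and note that $E|\Delta_u\X_t|^q\leq C_qs_u^{q/2}$ for all $q\geq 1$.

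We use two facts. First, let $\Gamma_t$ be a function of $(t,\X_t,\xi)$, or a function of $(t,\X_{t+u},\xi)$, where $\xi$ stands for the whole noise path. Then
\begin{equation}\label{onesided}
E\Big|\int_0^{T-u}\Gamma_t\mathbf Z_t\,dt\Big|^2\leq C\int_0^{T-u}E\Gamma_t^2\,dt .
\end{equation}
Second, let $\Gamma$ be any fixed process with $\int_0^TE\Gamma_t^2dt<\infty$, and let $h'$ be the Jacobian matrix of $h$. Then
\begin{equation}\label{qv}
\int_0^{T-u}\Gamma_t\,\mathbf Z_t\Delta_u\X_t^\top dt\longrightarrow\int_0^T\Gamma_t\,(h'a)(\X_t)\,dt\quad\mbox{in }L^1(P).
\end{equation}

\noindent\emph{Proof of (\ref{onesided}) under (D.1).} Condition on $\xi$. For $\varphi\in C_c^\infty$, we have $|P_u\varphi-\varphi|\leq u\|L\varphi\|_\infty$. Apply this to the coordinates of $h$ and to their squares. Given $(\X_s)_{s\leq t}$, the mean of $\mathbf Z_t$ is then bounded by $C$, and its second moment by $C/u$. If $\Gamma_t$ is a function of $(t,\X_t)$, the conditional mean contributes at most $C\int E\Gamma_t^2dt$. The conditionally centered terms at times $s$ and $t$ are orthogonal when $|t-s|\geq u$, so they contribute at most $2u\,(C/u)\int E\Gamma_t^2dt$.

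If $\Gamma_t$ is a function of $(t,\X_{t+u})$, use the reversed process, which is Markov with semigroup $P_t^*$. Since $C_c^\infty$ is a core for $L$, integration by parts shows that each $\varphi\in C_c^\infty$ is in the domain of $L^*$, with
$$L^*\varphi=f^{-1}\Big(\sum_{i,j}\partial_i\partial_j(a_{ij}\varphi f)-\mathrm{div}(b\varphi f)\Big).$$
This function is bounded, and the same argument applies.

\vskip5pt\noindent\emph{Proof of (\ref{onesided}) under (D.2).} After an affine change of variables, $\X$ is centered and $\Sigma=\Id$. By conditioning on $\xi$ and by reversibility, we may take $\Gamma_t=g_t(\X_t)$. Fix a coordinate $j$, and write $Z_t=Z_{t,j}$ and $c_u(t)=EZ_tX_{0,j}$. Let $S_u$ be the spectral density of $Z$. Since $H<1/2$,
\begin{equation}\label{spec}
S_u(\lambda)\leq\frac{S(\lambda)\min(4,u^2\lambda^2)}{s_u^2}\leq Cu^{1-2H},\qquad
|c_u(t)|\leq\int\frac{S(\lambda)\min(2,u|\lambda|)}{s_u}d\lambda\leq C .
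\end{equation}
Suppose that every $g_t$ belongs to the Hermite space of degree $q$. Write
$$g_t(\X_t)Z_t=c_u(0)\,\partial_jg_t(\X_t)+\Psi_t .$$
The first term lies in the Wiener chaos of order $q-1$, and the Wick product $\Psi_t$ in that of order $q+1$. Terms containing $\partial_j g_t$ vanish when $q=0$. By Mehler's formula and the isometry formula for the divergence (see \cite[Section 1.3]{Nualart}),
\begin{eqnarray*}
E\big[\partial_jg_t(\X_t)\,\partial_jg_s(\X_s)\big]&=&r(t-s)^{q-1}\langle\partial_jg_t,\partial_jg_s\rangle=:K(t,s),\\
E[\Psi_t\Psi_s]&=&r(t-s)^qE[Z_tZ_s]\langle g_t,g_s\rangle+c_u(t-s)c_u(s-t)K(t,s).
\end{eqnarray*}
We have $\|\partial_jg_t\|^2\leq q\|g_t\|^2$, and $\int_{-T}^T|r|^{q-1}\leq C/q$ for $q\geq1$ by (\ref{rq}). Hence $\iint|K|\leq C\int\|g_t\|^2dt$. The spectral density of $r(t)^qE[Z_tZ_0]$ is the convolution of $S_u$ with a probability measure, so it is bounded by $C$. By Plancherel's identity, the remaining term also contributes at most $C\int\|g_t\|^2dt$. These bounds are uniform in $q$. In each of the two terms of the decomposition, different degrees are orthogonal. This gives (\ref{onesided}) for finite Hermite sums, and Fatou's lemma gives the general case.

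\vskip5pt\noindent\emph{Proof of (\ref{qv}).} The matrices $\mathbf Z_t\Delta_u\X_t^\top$ are bounded in $L^2(P)$. By density, it suffices to treat a bounded random variable times the indicator of an interval, and hence the indicator alone. Convergence in probability is then enough. Under (D.1), this is the convergence of the regularized covariation of two continuous semimartingales to their bracket (see \cite{RV}). Under (D.2), the mean of $\mathbf Z_t\Delta_u\X_t^\top$ is $\Sigma$. By Wick's formula and Plancherel's identity, each entry of its integral has variance at most $C\int(s_uS_u)^2$. This is $\mathcal O(u)$, because $\int s_uS_u=1$ and $s_uS_u\leq Cu$ by (\ref{spec}).

\vskip5pt
We can now prove the lemma. For a bounded Lipschitz vector field $\mathbf p$, write $\mathbf p_t=\mathbf p(\X_t)$, $G_t=G(\X_t,\xi_t)$ and
$$Q_u(G)=\int_0^{T-u}(\mathbf p_t\cdot\mathbf Z_t)\,\Delta_uG_t\,dt .$$
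We have $\mathbf p_t\Delta_uG_t=\mathbf p_{t+u}G_{t+u}-\mathbf p_tG_t-G_{t+u}\Delta_u\mathbf p_t$. Apply (\ref{onesided}) to the first two terms, and the Cauchy--Schwarz inequality to the third. This gives
\begin{equation}\label{Qbound}
E|Q_u(G)|\leq C\|G\|_{L^2(f\otimes\nu)} .
\end{equation}
For $G=g\zeta\in\mathcal E$, with $\zeta_t=\zeta(\xi_t)$, a Taylor expansion yields
$$\Delta_uG_t=g(\X_t)\Delta_u\zeta_t+\zeta_t\nabla g(\X_t)\cdot\Delta_u\X_t+\mathcal O\big(|\Delta_u\zeta_t||\Delta_u\X_t|+|\Delta_u\X_t|^2\big).$$
By stationarity and continuity of translations in $L^2$, we have $E(\Delta_u\zeta_0)^2=E\int_0^1(\Delta_u\zeta_t)^2dt\to0$. So the first term is negligible by (\ref{onesided}), and the remainder is negligible by the moment bounds. The second term is handled by (\ref{qv}). Choosing $\mathbf p(\x)=\phi_k(x_l)a(\x)^{-1}\epsilon_l$, we obtain
$$\mathbf 1_{\Omega_h}\big(T^{-1}Q_u(G)-D_{l,k}(G)\big)\longrightarrow0\quad\mbox{in }L^1(P).$$
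This holds on $\mathcal E$, hence on $L^2(f\otimes\nu)$ by (\ref{Qbound}) and the continuity of $D_{l,k}(\cdot)$.

Under (D.1), $T^{-1}Q_u(G)$ coincides on $\Omega_h$ with the statistic in (\ref{stat}), and $P(\Omega_h)$ is arbitrarily close to one. Under (D.2), $A_{t,u}$ does not depend on $t$, and $s_uA_{t,u}^{-1}\to\Sigma^{-1}$ in probability by (\ref{qv}). Applying (\ref{Qbound}) to the fields $\phi_k(x_l)\epsilon_j$ shows that the statistic differs from $T^{-1}Q_u(G)$ by $o_P(1)$.\fin

\vskip5pt\noindent\emph{Known marginal densities.} For $R\in L^2[0,1]$ and $v$ Lipschitz,
\begin{equation}\label{Bbound}
\|B(R,v)\|_2\leq(\|v\|_\infty+\|v'\|_\infty)\|R\|_2 .
\end{equation}
Set $R_l=\sum_{k\geq1}R_{l,k}(m)e_k$. We claim that
\begin{equation}\label{ident}
R_l=B(m_l,f_l),\qquad\eta_l=B(R_l,1/f_l).
\end{equation}
Since $m$ is locally square integrable, $m_l\in L^2[0,1]$. Since $f_l$ is bounded, $m_l\mathbf 1_{[0,1]}\in L^2(f)$. By (\ref{model}), $m-m_l$ does not depend on $x_l$. Integrating first in $x_l$, we get $R_{l,k}(m)=R_{l,k}(m_l\mathbf 1_{[0,1]})$. If $m_l$ is smooth, this equals $\int_0^1\phi_km_l'f_l$, which is the $k$-th coefficient of the centered primitive of $m_l'f_l$. So (\ref{ident}) holds for smooth $m_l$, and it extends to $L^2[0,1]$ by continuity.

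By Lemma \ref{lem3}, (\ref{main}) and Parseval's identity, the series $\widehat R_l$ converge almost surely, and
\begin{equation}\label{Rrisk}
\sum_lE\|\widehat R_l-R_l\|_2^2\leq C\sigma^2/T .
\end{equation}
On $[0,1]$, the function $1/f_l$ is bounded by $\kappa$ and is $\kappa^3$-Lipschitz. Combining (\ref{Bbound}), (\ref{ident}) and (\ref{Rrisk}) gives the first bound of the theorem.

\vskip5pt\noindent\emph{Unknown marginal densities.} Apply Lemma \ref{lem2} to the functions $e_k(x_l)$, and (\ref{onedim}) with $F=1$. The series $\widetilde f_l$ converges almost surely, and $E\|\widetilde f_l-f_l\|_2^2\leq C/T$. The convex set defining $\widehat f_l$ contains $f_l$, so
\begin{equation}\label{frisk}
E\|\widehat f_l-f_l\|_2^2\leq C/T .
\end{equation}
By (\ref{ident}), we can write
\begin{equation}\label{decomp}
\widehat\eta_l-\eta_l=B\big(\widehat R_l-R_l,1/\widehat f_l\big)+B\big(R_l,1/\widehat f_l-1/f_l\big).
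\end{equation}
The first term has norm at most $C\|\widehat R_l-R_l\|_2$. Under (C.2), the second is the centered primitive of $m_l'(f_l-\widehat f_l)/\widehat f_l$, so
\begin{equation}\label{second}
\big\|B\big(R_l,1/\widehat f_l-1/f_l\big)\big\|_\infty\leq\kappa\|m_l'\|_2\|\widehat f_l-f_l\|_2 .
\end{equation}
We square, take expectations and sum over $l$. The second bound follows from (\ref{Rrisk}) and (\ref{frisk}).\fin

\subsection{Proof of Theorem \ref{th2}}

Now $G\in L^2(\nu;\mathbb D)$. The space $\mathcal E$ is dense there, so formula (\ref{Ddef}) holds for $G$. The functions $\pi k\phi_k$ are orthonormal. By Lemma \ref{lem2} and (\ref{onedim}), applied to $\partial_lG$,
$$E\|(\widehat R_l-R_l)'\|_2^2=\sum_k\Var(\pi kD_{l,k})\leq\frac CT\,E\big(\partial_lG(\X_0,\xi_0)\big)^2 .$$
The first term of (\ref{decomp}) is the centered primitive of $(\widehat R_l-R_l)'/\widehat f_l$. Its supremum norm is thus at most $\kappa\|(\widehat R_l-R_l)'\|_2$. By Jensen's inequality and (F.3), condition (C.2) holds with $\beta^2\leq\kappa\gamma^2$. We bound the second term by (\ref{second}) and (\ref{frisk}), and sum over $l$.\fin

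\subsection{Proof of Theorem \ref{th3}}

Here $L$ is self-adjoint, with spectral gap at least $1/\kappa$. Note that $u\leq1/T\leq1$ and $u^2\leq1/n$. Set
$$\mathcal Kg(\x)=\frac1{2u}\Cov\big(\X_u,g(\X_u)\mid\X_0=\x\big).$$

\begin{lemma}\label{lem4}
Under the conditions of Theorem \ref{th3}, for all $F\in L^2(f\otimes\nu)$ and $g\in L^2(f)$,
\begin{gather}
\Var\Big(\frac1n\sum_{i<n}F(\X_{iu},\xi_{(i+1)u})\Big)\leq\frac CT\int\big(\|F(\cdot,z)\|_-^2+u\|F(\cdot,z)\|^2\big)\nu(dz),\label{d1}\\
\|\nabla P_ug\|^2\leq\|g\|^2/u,\qquad\|\mathcal Kg-\nabla P_ug\|^2\leq Cu\|g\|^2,\label{d2}\\
\|P_um-m\|\leq CMu,\qquad E|\nabla V(\X_0)|^4\leq Cd^2,\qquad E|\Delta_u\X_0|^4\leq Cd^2u^2.\label{d3}
\end{gather}
\end{lemma}
{\it Proof of (\ref{d1}):}~~The conditional mean given $\xi$ has variance at most $(u+2\kappa)T^{-1}\int\overline F^2d\nu$. For the conditional variance, let $F_i$ be centered functions. We use the spectral theorem, the bound $\sum_{j\in\mathbb Z}e^{-|j|u\lambda}\leq1+2/(u\lambda)$, and (\ref{form}) with $U=(-L)^{-1}F_i$. They give
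$$\sum_{i,j}\langle F_i,P_{|i-j|u}F_j\rangle\leq\sum_i\sum_{j\in\mathbb Z}\langle F_i,P_{|j|u}F_i\rangle\leq\sum_i\Big(\|F_i\|^2+\frac{2\kappa}uN(F_i)^2\Big).$$
Divide by $n^2$, and use (\ref{N}) and $nu=T$.

\vskip5pt\noindent{\it Proof of (\ref{d2}):}~~The first bound follows from the spectral theorem. For the second, by density and Fatou's lemma, we may take $g\in C_c^\infty$. Start the diffusion at $\x$, and let $J_s$ be the Jacobian matrix of its flow. Since $\partial_sJ_s=-\nabla^2V(\X_s)J_s$, we have $\|J_s-\Id\|_{\rm op}\leq Cu$ for $s\leq u$. The Jacobian matrix $\widetilde J_s$ of $\mathbf y\mapsto E_{\mathbf y}\X_{u-s}$, taken at $\mathbf y=\X_s$, therefore satisfies the same bound. Let $\mathbf n_s=\nabla P_{u-s}g(\X_s)$. By It\^o's formula,
$$g(\X_u)=P_ug(\x)+\sqrt2\int_0^u\mathbf n_s\cdot d\mathbf W_s,\qquad
\X_u=E_\x\X_u+\sqrt2\int_0^u\widetilde J_s\,d\mathbf W_s .$$
Hence $\mathcal Kg(\x)=u^{-1}E_\x\int_0^u\widetilde J_s\mathbf n_s\,ds$. On the other hand, $\nabla P_ug(\x)=E_\x[J_s^\top\mathbf n_s]$ for each $s\leq u$. It follows that
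$$|\mathcal Kg-\nabla P_ug|^2(\x)\leq C\Big(E_\x\int_0^u|\mathbf n_s|ds\Big)^2\leq Cu\,E_\x\int_0^u|\mathbf n_s|^2ds\leq Cu\,P_u(g^2)(\x),$$
and we integrate against $f$.

\vskip5pt\noindent{\it Proof of (\ref{d3}):}~~By (\ref{dual}) with $\w=\nabla m$, we have $|\langle Lg,m\rangle|\leq CM\|g\|$ on the core $C_c^\infty$. So $m$ is in the domain of $L$ and $\|Lm\|\leq CM$, which gives the first bound. The function $\partial_lV$ is $\kappa$-Lipschitz and $\|\partial_lV\|^2\leq\kappa$. Applying (F.2) to its square gives $E(\partial_lV(\X_0))^4\leq C$, whence the second bound. The third follows from the equation of $\X$.\fin

\vskip5pt
Let $\Lambda_i:\R^d\to\ell^2$ be the map $\mathbf v\mapsto(\phi_k(X_{iu,l})v_l)_{l,k}$, whose norm is at most one. The array of the sampled statistics is $n^{-1}\sum_{i<n}U_i$, where
$$U_i=\frac1{2u}\,(\Lambda_i\Delta_u\X_{iu})\,\Delta_u\psi(Y_{iu}).$$
Let $E_i$ be the expectation given $\xi$ and $(\X_s)_{s\leq iu}$. Then $U_i$ is the sum of the four terms
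\begin{align*}
U_i^{(1)}&=\Lambda_i\,(\nabla P_uG)(\X_{iu},\xi_{(i+1)u}),\\
U_i^{(2)}&=\Lambda_i\,(\mathcal KG-\nabla P_uG)(\X_{iu},\xi_{(i+1)u}),\\
U_i^{(3)}&=\frac1{2u}\,(\Lambda_iE_i\Delta_u\X_{iu})\,E_i\Delta_u\psi(Y_{iu}),\\
U_i^{(4)}&=U_i-E_iU_i ,
\end{align*}
where the operators act on the first argument of $G$. We treat their averages in turn.

By (\ref{d1}), (\ref{key}) and (\ref{d2}), the average of the $U_i^{(1)}$ has total variance at most $C\sigma^2/T$. Its mean is $(R_{l,k}(P_um))_{l,k}$. By (\ref{Rbound}) and (\ref{d3}), this mean is within distance $CMu$ of $(R_{l,k}(m))_{l,k}$.

By (\ref{d2}), $E|U_i^{(2)}|^2\leq Cu\sigma^2\leq C\sigma^2/T$, and the same bound holds for the average.

Since $E_i\Delta_u\X_{iu}=-\int_0^uE_i\nabla V(\X_{iu+s})ds$, H\"older's inequality and (\ref{d3}) give $E|U_i^{(3)}|^2\leq Cd\,\omega$. This term is a function of $(\X_{iu},\xi_{iu},\xi_{(i+1)u})$. Conditioning on $\xi$, we bound the total covariance at lag $j\geq1$ by
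$$\big(e^{-ju/\kappa}+\rho((j-1)u)\big)\,E|U_0^{(3)}|^2 .$$
So the average has total variance at most $Cd\,\omega/T$. Its mean is $(2u)^{-1}E[(\Lambda_0E_0\Delta_u\X_0)(P_um-m)(\X_0)]$. By (\ref{d3}), the squared norm of this mean is at most $CdM^2u^2\leq CM^2d/n$.

The $U_i^{(4)}$ are orthogonal, and $E|U_i|^2\leq Cd\,\omega/u$ by (\ref{d3}). Their average has second moment at most $Cd\,\omega/T$.

Altogether, $\sum_lE\|\widehat R_l-R_l\|_2^2$ satisfies the bound of the theorem. Moreover, by (\ref{d1}) and (\ref{onedim}), the truncated series $\widetilde f_l$ has integrated variance at most $C(1+uT)/T$. Its squared bias is at most $C/T^2$, because $f_l$ is $\kappa$-Lipschitz. So (\ref{frisk}) still holds. As $\beta^2\leq\kappa M^2$, we conclude by (\ref{decomp}) and (\ref{second}).\fin

\subsection{Proof of Theorem \ref{th4}}

All five bounds follow from the next lemma.

\begin{lemma}\label{lem5}
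Let $\mathcal G$ be a random element whose law does not depend on $\theta\in\R^p$. Suppose that the data are a fixed function of $\mathcal G$ and of $\Xi+\sum_{i=1}^p\theta_ih_i$. Here, given $\mathcal G$, the process $\Xi$ is centered Gaussian, with a law free of $\theta$, and the $h_i$ are fixed elements of its Cameron--Martin space. If $E|h_i|_{CM}^2\leq\mathcal I$ for all $i$, then $\mathcal R\geq c\min(1,p/\mathcal I)$, with $c$ universal.
\end{lemma}
{\it Proof:}~~Take $\theta\in\{0,\tau\}^p$, with $\tau^2=\min(1/p,1/\mathcal I)$. The Kullback--Leibler divergence between two neighboring laws is at most $\tau^2\mathcal I/2\leq1/2$. Assouad's lemma (see \cite[Theorem 2.12]{Tsybakov}) gives $\mathcal R\geq cp\tau^2$.\fin

\vskip5pt\noindent{\it Proof of (a) and (e):}~~Take $\mathcal G=\X$, and let $\Xi$ be the restriction of $\xi$ to the observation times. In (a), $h_1$ is the constant $1$ on $[0,T]$, and $|h_1|_{CM}^2=1+T/2$. In (e), $h_l$ is the vector of the sampled values of $X_{\cdot,l}$. It has the same covariance matrix as $\Xi$, so $E|h_l|_{CM}^2=n+1$.

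\vskip5pt\noindent{\it Proof of (b) and (c):}~~Take $\mathcal G=\X$ and $\alpha=H-1/2$. Let $\Xi=\xi$ be the centered Gaussian process on $\R$ with covariance
$$\alpha\int_0^1s^{\alpha-2}(s-|t|)_+\,ds .$$
Its variance is one, and $\rho(t)=0$ for $t\geq1$. The Fourier transform of $(s-|t|)_+$ is nonnegative, and is at least $cs^2$ when $s|\lambda|\leq1$. So the spectral density of $\xi$ is at least $c(1+|\lambda|)^{-1-\alpha}$. By Plancherel's identity,
$$|h|_{CM}^2\leq C\int_\R h(t)^2dt+C\int_0^1s^{-2-\alpha}\int_\R\big(h(t+s)-h(t)\big)^2dt\,ds .$$
Let $\chi$ be a $1$-Lipschitz function, equal to one on $[0,T]$ and to zero outside $[-1,T+1]$. For $h_l(t)=\chi(t)X_{t,l}$,
$$E|h_l|_{CM}^2\leq CT\Big(1+\int_0^1s^{2H-2-\alpha}ds\Big)\leq CT .$$
This proves (b). The coordinates of the process $\int_0^1\X_{t-s}ds$ in (c) satisfy the moment conditions of (b) with $H=1$ and $\kappa=4$. Using them in the definition of $h_l$ proves (c).

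\vskip5pt\noindent{\it Proof of (d):}~~By superposing independent Poisson processes on $\R$, construct $\Pi_0\subset\Pi_1\subset\cdots$, where $\Pi_j$ has intensity $2^j$. Let $I_j(t)$ be the left-closed interval between consecutive points of $\Pi_j$ which contains $t$. To each level $j$, each such interval $I$ and each $l\leq d$, attach an independent standard OU process $\Xi_{j,I,l}(x)$, indexed by the \emph{space} variable $x\in\R$. Set $\xi_t=(\Xi_{j,I_j(t),l})_{j,l}$ and
$$Y_t=\sum_{l<l'}\theta_{ll'}X_{t,l}X_{t,l'}+d^{-1/2}\sum_{l=1}^d\sum_{j\geq0}2^{-j/8}\,\Xi_{j,I_j(t),l}(X_{t,l}).$$
The process $\xi$ is stationary and Markov, and is entirely renewed at each point of $\Pi_0$. Hence $\rho(t)\leq e^{-t}$. Condition (C.1) holds, with $\sigma^2\leq1+\sum_j2^{-j/4}\leq8$.

Let $\mathcal G$ consist of $\X$ and the $\Pi_j$. We construct a shift of the family $\Xi$ which adds $X_{t,1}X_{t,2}$ to $Y_t$ on $[0,T]$. The other pairs are treated in the same way. Fix $t$ and write $(x,y)=(X_{t,1},X_{t,2})$. Let $(x_j,y_j)$ be the value of these two coordinates at the left end of $I_j(t)$, and let $x_{-1}=y_{-1}=0$. Since $(x-x_j)(y-y_j)\to0$, a telescoping sum gives
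\begin{equation}\label{tele}
xy=\sum_{j\geq0}\big\{(y_j-y_{j-1})(x-x_{j-1})+(x_j-x_{j-1})(y-y_j)\big\}.
\end{equation}

Let $I$ be an interval of level $j$ which meets $[0,T]$. If $j\geq1$, let $I'$ be the interval of level $j-1$ containing it, and let $O_I$ be the oscillation of $(X_{\cdot,1},X_{\cdot,2})$ on $I'$. If $j=0$, let $O_I$ be twice the supremum of the norm of this pair on $I$. For $t\in I$, each of the two terms of level $j$ in (\ref{tele}) has the form $v\,(X_{t,l}-z)$, with $l\in\{1,2\}$. The numbers $v$ and $z$ do not depend on $t\in I$, and $|v|\leq O_I$, $|X_{t,l}-z|\leq O_I$.

Let $g$ be the continuous function equal to $v(\cdot-z)$ on $[z-O_I,z+O_I]$, zero outside $[z-2O_I,z+2O_I]$, and affine on the two remaining intervals. Shift $\Xi_{j,I,l}$ by $d^{1/2}2^{j/8}g$. By (\ref{tele}), these shifts together add $X_{t,1}X_{t,2}$ to $Y_t$. For a standard OU process on $\R$,
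$$|g|_{CM}^2=\frac12\int(g^2+g'^2)\leq C(O_I^3+O_I^5).$$

Let $q\in\{3,5\}$ and $j\geq1$. Given the Poisson processes, the equation of $\X$ and Doob's inequality bound the mean of $O_I^q$ by $C(|I'|^{q/2}+|I'|^q)$. The intervals considered are $I_j(0)$ and those which start in $(0,T]$. For $I_j(0)$, and under the Palm distribution at a point of $\Pi_j$, the length $|I'|$ is at most a sum of two exponential variables of mean $2^{1-j}$. Mecke's formula thus gives
$$E\sum_{I\mbox{ \scriptsize of level }j}(O_I^3+O_I^5)\leq C(1+2^jT)\,2^{-3j/2}\leq CT\,2^{-j/2}.$$
For $j=0$, the conditional mean of $O_I^q$ is at most $C(1+|I|^q)$, and the same bound holds. The expected squared Cameron--Martin norm of the whole shift is therefore at most
$$Cd\sum_{j\geq0}2^{j/4}\,T\,2^{-j/2}\leq CdT .$$
Lemma \ref{lem5}, with $p=d(d-1)/2$ and $\mathcal I=CdT$, completes the proof.\fin

\begin{thebibliography}{99}
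\bibitem{AKX} Y. A\"{\i}t-Sahalia, I. Kalnina and D. Xiu. High-frequency factor models and regressions. \emph{J. Econometrics}, 216:86--105, 2020.
\bibitem{AZ} D. W. Apley and J. Zhu. Visualizing the effects of predictor variables in black box supervised learning models. \emph{J. R. Stat. Soc. Ser. B}, 82:1059--1086, 2020.
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BK} F. Barthe and B. Klartag. Spectral gaps, symmetries and log-concave perturbations. arXiv:1907.01823, 2019.
\bibitem{Bosq} D. Bosq. Parametric rates of nonparametric estimators and predictors for continuous time processes. \emph{Ann. Statist.}, 25:982--1000, 1997.
\bibitem{BD} D. Bosq and Yu. Davydov. Local time and density estimation in continuous time. \emph{Math. Methods Statist.}, 8:22--45, 1999.
\bibitem{CL} J. V. Castellana and M. R. Leadbetter. On smoothed probability density estimation for stationary processes. \emph{Stochastic Process. Appl.}, 21:179--193, 1986.
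\bibitem{DR} A. Dalalyan and M. Rei\ss. Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. \emph{Probab. Theory Related Fields}, 137:25--47, 2007.
\bibitem{DM} M. Debbarh and B. Maillot. Additive regression model for continuous time processes. arXiv:0706.1154, 2007.
\bibitem{DM2} M. Debbarh and B. Maillot. Asymptotic normality of the additive regression components for continuous time processes. arXiv:0802.3469, 2008.
\bibitem{FGL} B. Ferrere, F. Gamboa and J.-M. Loubes. Minimax additive regression under unknown dependent designs. arXiv:2609.39212, 2026.
\bibitem{FP} H. F\"ollmer and P. Protter. On It\^o's formula for multidimensional Brownian motion. \emph{Probab. Theory Related Fields}, 116:1--20, 2000.
\bibitem{FPS} H. F\"ollmer, P. Protter and A. N. Shiryayev. Quadratic covariation and an extension of It\^o's formula. \emph{Bernoulli}, 1:149--169, 1995.
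\bibitem{Kim} D. Kim et al. High-dimensional time-varying coefficient estimation in diffusion models. arXiv:2202.08419, 2022.
\bibitem{KV} C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.}, 104:1--19, 1986.
\bibitem{LN} O. Linton and J. P. Nielsen. A kernel method of estimating structured nonparametric regression based on marginal integration. \emph{Biometrika}, 82:93--100, 1995.
\bibitem{LZ} T. J. Lyons and W. A. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque}, 157--158:249--271, 1988.
\bibitem{MZ} P. A. Mykland and L. Zhang. Inference for continuous semimartingales observed at high frequency. \emph{Econometrica}, 77:1403--1445, 2009.
\bibitem{Nualart} D. Nualart. \emph{The Malliavin Calculus and Related Topics}. Second edition, Springer, 2006.
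\bibitem{RWY} G. Raskutti, M. J. Wainwright and B. Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. \emph{J. Mach. Learn. Res.}, 13:389--427, 2012.
\bibitem{RV} F. Russo and P. Vallois. The generalized covariation process and It\^o formula. \emph{Stochastic Process. Appl.}, 59:81--104, 1995.
\bibitem{Stone} C. J. Stone. Additive regression and other nonparametric models. \emph{Ann. Statist.}, 13:689--705, 1985.
\bibitem{Tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\end{document}
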